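# Capacity-Dependent Bid Prices without Recomputation in Network Revenue Management Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bid price table gives each flight leg a price that depends only on the time period and the remaining capacity on that leg. We ask how well a table can perform when it is computed once and has to serve all initial capacities. We consider a fixed network with single-seat requests, $\tau$ time periods, request probabilities that are constant over each of a fixed number of phases, and initial capacities of at least $\tau^{2/3}$. We assume that, in each phase, every leg has local demand and connecting demand links all of the legs. In this setting, a single table loses only $O(\tau^{\gamma}\log^{1-\gamma}\tau)$ against the optimal policy, where $\gamma=(\sqrt5-1)/2\approx0.618$ is the reciprocal of the golden ratio. This exponent is the best possible. On an instance with two legs and two phases, every table has worst-case loss $\Omega(\tau^\gamma)$, and every table whose prices rise as capacity becomes scarce has worst-case loss $\Omega(\tau)$. If demand is also stationary and the initial capacities are known and proportional to $\tau$, then a table attains loss $O(\tau^{\gamma/2}\log\tau)$ without any nondegeneracy assumption.

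---

Bid price policies accept an itinerary request when its fare covers the prices of the flight legs that it uses. Decomposition methods let the price of a leg depend on the time period and on the capacity that remains on that leg. Their output is a table, from which each leg reads its price without looking at the rest of the network.

Kunnumkal and Topaloglu (2010) develop one such method and compare it with several others. Two of their observations motivate this paper. In their Section 4, they argue that a bid price should rise as capacity becomes scarce, and their tables have this property. In their Section 6.3, they report that most of the capacity-dependent methods gain little from frequent recomputation. Their explanation is that separable concave approximations remain useful as the capacities change. It is natural to ask how far this can go. Can one table serve all capacity vectors, so that it never has to be recomputed?

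One may expect every such table to lose a constant fraction of the revenue, since the right price for a leg depends on capacities that the leg does not see. We show that this can indeed happen to all tables with the intuitive monotonicity property. General tables, however, have sublinear loss, provided that demand is piecewise stationary, local and connecting demand link the legs, and no capacity is very small. The remaining capacity of a leg can serve as a memory, and connecting itineraries can carry messages between the legs. We determine the exact worst-case exponent of the loss.

The exponent has the following informal explanation. A leg remembers a price by keeping its capacity near one of a family of moving points that are spaced $U$ seats apart. Reaching such a point costs about $U$. Staying within $w$ seats of it for $n$ periods costs about $n/w$. Families that stand for different prices move at different speeds and cross about $n/U$ times. Each crossing poses the original problem at the smaller scale $w$. The cost therefore behaves like
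$$G(n)\approx\min_{U,w}\Big\{U+\frac nw+\frac nU\,G(w)\Big\},$$
and $G(n)=n^\gamma$ balances the three terms when $\gamma^2+\gamma=1$. Our upper and lower bounds each establish a version of this recursion.

The analysis of bid prices goes back to Talluri and van Ryzin (1998), who show that they need not be optimal and give conditions for asymptotic optimality. Adelman (2007) computes time-dependent bid prices, and Topaloglu (2009) computes capacity-dependent ones. These methods are tuned to a given capacity vector. Another line of work obtains small losses under stationary demand by re-solving a linear program with the full vector of remaining capacities. Reiman and Wang (2008) obtain loss $o(\sqrt\tau)$ with one re-solve. Jasin and Kumar (2012) obtain bounded loss under nondegeneracy, and Bumpensanti and Wang (2020) and Vera and Banerjee (2021) remove that assumption. Jasin and Kumar (2013) show that bid prices taken from the linear program can lose $\Omega(\sqrt\tau)$ even with re-solving. We know of no earlier sublinear guarantee for a single network table that holds over a full range of capacities.

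The idea of using the state of a system to signal between controllers is due to Witsenhausen (1968). Mitter and Sahai (1999) show the power of quantizing the state for this purpose, and Park and Sahai (2013) study nonlinear signaling over an infinite horizon. Our construction borrows this idea. Its self-similar refinement is in the spirit of the branching constructions of Kohn and Müller (1994). We use no results from these papers.

Our contributions are the following. 1) We prove an inequality for two controlled random walks, which implies that every table loses $\Omega(\tau^\gamma)$ on a two-leg instance. Monotone tables lose $\Omega(\tau)$ on the same instance. 2) Under the assumptions above, we construct a table that matches the first bound up to a logarithmic factor. 3) For stationary demand and known capacities proportional to $\tau$, we reduce the loss to $O(\tau^{0.31})$, still without recomputation.

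Section 1 defines the model and states the main result. Section 2 proves the lower bounds. Section 3 shows how the legs can store and exchange information, and Section 4 builds the table. Section 5 treats known initial capacities.

## 1 PROBLEM FORMULATION

The set of flight legs is $\mathcal L$, and the set of itineraries is $\mathcal J$. Itinerary $j$ has fare $f_j>0$ and uses $a_{ij}\in\{0,1\}$ seats on leg $i$, where $a_j=(a_{ij})_{i\in\mathcal L}\neq0$. In each period $t=1,\dots,\tau$, at most one request arrives, independently of the other periods. It is for itinerary $j$ with probability $p_{jt}$.

The horizon consists of a fixed number of *phases* of equal length. The probabilities are constant within a phase and do not depend on $\tau$. An *instance* specifies the network, the fares and the probabilities in each phase. Constants in our asymptotic notation depend only on the instance, and $\tau$ is sufficiently large.

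Two legs are *adjacent* in a phase if some itinerary with positive request probability uses both. An instance with at least two legs is *linked* if, in every phase,

- each leg has a one-leg itinerary with positive request probability, and
- the adjacency graph on the legs is connected.

We let $x_{it}$ be the remaining capacity on leg $i$ at period $t$. A *table* $b$ is a collection of prices $b_{it}(x)\ge0$. It accepts a request for itinerary $j$ at period $t$ when there is enough capacity and
$$f_j\ge\sum_{i\in\mathcal L}a_{ij}\,b_{it}(x_{it}).\tag{1}$$
The table is *monotone* if each $b_{it}(\cdot)$ is nonincreasing. Differences of concave single-leg value functions give monotone tables, so this class includes the tables in Sections 4, 5.2 and 5.3 of Kunnumkal and Topaloglu (2010).

For initial capacities $c$, we let $V_1(c)$ be the optimal expected revenue and $\Pi^b(c)$ be the expected revenue of table $b$. Letting $\mathcal C_\tau$ be the set of integer vectors with $c_i\ge\tau^{2/3}$ for all $i$, the *worst-case loss* of the table is
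$$\sup_{c\in\mathcal C_\tau}\big\{V_1(c)-\Pi^b(c)\big\}.$$
Thus the table may depend on the instance and on $\tau$, but not on $c$.

For real capacities $y\ge0$, the deterministic linear program from period $t$ onward has the value
$$\begin{aligned}Z_t(y)&=\max\Big\{\sum_jf_jz_j:\ \sum_ja_jz_j\le y,\ \ 0\le z_j\le\sum_{s\ge t}p_{js}\Big\}\\&=\min_{\mu\ge0}\Big\{\mu\cdot y+\sum_{s\ge t}\sum_jp_{js}\,[f_j-a_j\cdot\mu]^+\Big\}.\end{aligned}\tag{2}$$
The minimum is attained at a vertex of the arrangement formed by the hyperplanes $a_j\cdot\mu=f_j$ and $\mu_i=0$. We denote the finite set of nonnegative vertices by $\mathcal M$. Consequently, $Z_t(y)$ is nondecreasing in $y$ and Lipschitz in $(t,y)$. We also have the standard bounds
$$Z_1(c)-O(\sqrt\tau)\le V_1(c)\le Z_1(c),\tag{3}$$
uniformly in $c$. The second holds because the expected sales of any policy are feasible in (2). For the first, take an optimal $z$ and try to accept each request for $j$ with probability $z_j/\sum_tp_{jt}$. The number of attempts on leg $i$ has mean at most $c_i$ and variance at most $\tau$, so $O(\sqrt\tau)$ attempts fail in expectation.

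Throughout, $\gamma=(\sqrt5-1)/2$, so that $(1-\gamma)(1+\gamma)=\gamma$. The next proposition is our main result.

**Proposition 1** *(a) For every linked instance, there is a table $b$ such that*
$$Z_1(c)-\Pi^b(c)=O(\tau^\gamma\log^{1-\gamma}\tau)$$
*uniformly over $c\in\mathcal C_\tau$. In particular, its worst-case loss satisfies the same bound.*

*(b) There is a linked instance with two legs, four itineraries and two phases on which every table has worst-case loss $\Omega(\tau^\gamma)$ and every monotone table has worst-case loss $\Omega(\tau)$.*

We prove part (b) in Section 2 and part (a) in Sections 3 and 4.

## 2 LOWER BOUND ON THE LOSS

The obstacle is that a leg may need different decisions in two scenarios whose capacity trajectories cross. We first bound the cost of such a crossing and then give the instance.

### 2.1 Cost of a Crossing

A *walk with rate* $v\in(0,1)$ consists of the following objects on a filtration $\{\mathcal F_t:t\ge0\}$:

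- Bernoulli variables $\xi_t$ with mean $v$, where $\xi_t$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$;
- an adapted integer process $X_t$ with $X_t-X_{t+1}\in\{0,1\}$;
- decreasing events $A_t\in\mathcal F_t$ that are empty for all large $t$.

The walk is *alive* at time $t$ on the event $A_t$. It *deviates* at time $t$ if $X_t-X_{t+1}\ne\xi_t$.

Consider independent walks $X$ and $X'$ with rates $v$ and $v'$, together with a deterministic set $S$ of pairs $(t,x)$. The first walk should avoid $S$ and the second should stay in $S$. We define the cost and the meeting probability by
$$\begin{aligned}E={}&\sum_t\mathbb P\{A_t;\ X\text{ deviates at }t\text{ or }(t,X_t)\in S\}\\&+\sum_t\mathbb P\{A'_t;\ X'\text{ deviates at }t\text{ or }(t,X'_t)\notin S\},\\Q={}&\mathbb P\{\text{both walks are alive and }X_t=X'_t\text{ at some time }t\}.\end{aligned}$$
The pair is *$(M,T)$-spread* if each walk satisfies $\mathbb P\{A_0\}\le M$ and $\mathbb P\{A_0;X_0=x\}\le M/T$ for all $x$. The next proposition shows that widely spread walks cannot meet cheaply.

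**Proposition 2** *There is a constant $C$, depending only on $v$ and $v'$, such that $Q\le C\,T^{-\gamma}ME$ for every $(M,T)$-spread pair with $T\ge1$ and every set $S$.*

**Proof** Let $\Phi(T)$ be the least number such that $Q\le\Phi(T)ME$ for all $M$, all $(M,T)$-spread pairs and all $S$. At a meeting, either the first walk is in $S$ or the second is outside $S$. In either case, the other walk is alive at time zero, so independence gives $\Phi(T)\le1$.

We show that there is a constant $C_1$ such that, for all real $u\ge1$ and all integers $W\ge u$,
$$\Phi(T)\le\frac1W+\frac{C_1u}T+\frac{8W}T\,\Phi(u).\tag{4}$$

*Step 1: Limiting the deviations.* We kill each walk once it has deviated more than $W$ times. This does not increase the cost. By Markov's inequality and independence, it reduces $Q$ by at most $ME/W$. From now on, $A_t$ refers to the modified walk.

On $A_t$, the position $X_t$ is within $W$ of $X_0-\xi_0-\dots-\xi_{t-1}$. Restricted to $A_0$, the latter variable has point masses of at most $M/T$. Hence, for every interval $I$ of $2W$ integers,
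$$\mathbb P\{A_t;X_t\in I\}\le M_1,\qquad\text{where }M_1=4WM/T.\tag{5}$$

*Step 2: Bounding the point masses.* Let $\pi_t(x)=\mathbb P\{A_t;X_t=x\}$, and let $e_t$ be the probability that the walk is alive and deviates at $t$. Let $\beta_k$ be the law of $-(\xi_0+\dots+\xi_{k-1})$. Then, pointwise,
$$\pi_{t+1}\le\beta_1*\pi_t+\delta_t,$$
where $\delta_t$ is a mixture, of total weight $e_t$, of differences between unit masses at neighboring integers. The binomial law $\beta_k$ is unimodal, and $\max\beta_k=O(1/\sqrt{k+1})$. Therefore,
$$\|\beta_k*\delta_t\|_1\le2e_t\max\beta_k=O\big(e_t/\sqrt{k+1}\big).$$

Choose $k=O(u^2)$ with $\max\beta_k\le1/(4u)$, and put $k_t=\min\{k,t\}$. Iterating gives
$$\pi_t\le\beta_{k_t}*\pi_{t-k_t}+\sum_{s=1}^{k_t}\beta_{s-1}*\delta_{t-s}.$$
We claim that the first term is at most $M_1/u$ everywhere. If $t<k$, then it is at most $M/T\le M_1/u$. Otherwise, partition the integers into intervals of length $2W$, with a boundary at the mode of $\beta_k$. Except on the two central intervals, the maximum of $\beta_k$ on an interval is at most its average on the neighboring interval closer to the mode. These maxima therefore add up to at most $2\max\beta_k+1/(2W)\le1/u$, and the claim follows from (5).

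Let $\eta_t$ be the excess mass $\sum_x[\pi_t(x)-M_1/u]^+$, added over the two walks. We obtain $\eta_0=0$ and
$$\sum_t\eta_t=O(\sqrt k\,E)=O(uE).$$

*Step 3: Passing to a smaller scale.* Choose a residue class modulo $W$ over which the sum of the $\eta_t$ is $O(uE/W)$. Divide time into windows that start at time zero and at the times in this class. If the walks meet in a window that starts at $t$, then $|X_t-X'_t|<W$.

For this window only, discard a live walk at position $x$ with probability $[1-M_1/(u\pi_t(x))]^+$, using independent randomization. By (5) and independence, meetings in the window that involve a discarded walk have probability at most $\eta_tM_1$. The total over all windows is $O(uME/T)$.

For any other meeting in the window, $X_t$ and $X'_t$ lie in a common interval of the form $[lW,(l+2)W)$. For each window and each integer $l$, restrict each walk to that window and to the event that it starts there in this interval and is not discarded. The resulting pair is $(M_1,u)$-spread. Each position lies in two of the intervals, so the costs of all these pairs add up to at most $2E$. Their meeting probabilities thus add up to at most $2\Phi(u)M_1E$. Collecting the three contributions proves (4).

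Finally, take $u=T^{1-\gamma}$ and $W=\lceil T^\gamma/32\rceil$. For $T$ above a constant $T_0$, we have $u\le W\le T^\gamma/16$ and $u\le T/2$. If $\Phi(u)\le Cu^{-\gamma}$, then (4) gives
$$\Phi(T)\le(32+C_1)T^{-\gamma}+\tfrac12C\,T^{-(1-\gamma)(1+\gamma)}=\big(32+C_1+\tfrac12C\big)T^{-\gamma}.$$
The result follows by induction on $\lceil\log_2T\rceil$, with $C=\max\{T_0^\gamma,\,64+2C_1\}$. $\square$

### 2.2 An Instance with Two Flight Legs

Let $\tau=2n$, and consider the following linked instance.

| Itinerary | Legs | Fare | Probability in phase 1 | Probability in phase 2 |
|---|---|---|---|---|
| 1 | 1 | 1 | 1/8 | 1/8 |
| 2 | 2 | 1 | 1/8 | 1/8 |
| 3 | 1, 2 | 3 | 3/4 | 0 |
| 4 | 1, 2 | 2 | 0 | 3/4 |

**Proof of Proposition 1(b)** Let $T=\lfloor n/32\rfloor$. We consider two scenarios.

- In the first, $c_1$ is uniform on the integers in $(n+T,n+2T]$ and $c_2=\lceil3n/4\rceil$. The solutions $z=(n/4,\,0,\,3n/4,\,c_2-3n/4)$ and $\mu=(0,2)$ both have value $n+2c_2$ in (2), so they are optimal.
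- In the second, $c_1$ is uniform on the integers in $(n,n+T]$ and $c_2=2n$. The solutions $z=(0,\,n/4,\,3n/4,\,c_1-3n/4)$ and $\mu=(2,0)$ both have value $n+2c_1$, so they are optimal.

In phase 1, every request has $f_j-a_j\cdot\mu=\pm1$. A decision in this phase is *wrong* if it rejects a request with value $+1$ or accepts one with value $-1$. On every sample path, the revenue is at most $\mu\cdot c$, plus the sum of $[f_j-a_j\cdot\mu]^+$ over all requests, minus the number of wrong decisions. By (3), the expected number of wrong decisions in each scenario is at most a number $R$ that exceeds the worst-case loss by $O(\sqrt\tau)$. Since $\gamma>1/2$, it suffices to bound $R$ from below, and we may assume that $R\le n/1000$.

Run the two scenarios independently. Let $X_t$ and $X'_t$ be the capacities of leg 1 after $t$ periods, and keep both walks alive for $t<n$. Let $\xi_t$ indicate a request for itinerary 1 or 3 in period $t+1$ of the first scenario. Let $\xi'_t$ indicate a request for itinerary 3 in that period of the second. The rates are $7/8$ and $3/4$, and the pair is $(1,T)$-spread.

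Let $S$ contain $(t,x)$ when the table rejects itinerary 1 in period $t+1$ at capacity $x$. Every deviation is a wrong decision. A period with $(t,X_t)\in S$ or $(t,X'_t)\notin S$ produces a wrong decision in the corresponding scenario with probability at least $1/8$. Therefore, $E\le18R$.

We have $0<X_0-X'_0\le n/16$. For $3n/4\le t<n$, the sum $\sum_{s<t}(\xi_s-\xi'_s)$ has mean at least $3n/32$, and it falls short of its mean by $n/128$ with probability $o(1)$. The total number of deviations reaches $n/64$ with probability at most $128R/n\le0.128$. Hence,
$$\mathbb P\{X_t<X'_t\}\ge1/2\qquad\text{for }3n/4\le t<n.\tag{6}$$
The difference $X_t-X'_t$ changes by at most one per period, so $Q\ge1/2$. Proposition 2 gives $1/2\le18C\,T^{-\gamma}R$, which implies $R=\Omega(\tau^\gamma)$.

If the table is monotone and $X_t<X'_t$, then $(t,X'_t)\in S$ implies $(t,X_t)\in S$. One of the walks therefore incurs a cost at time $t$. By (6), we get $E=\Omega(n)$ and $R=\Omega(\tau)$. $\square$

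A small change shows that the connectivity assumption cannot simply be dropped. Let itinerary 3 use only leg 1, fix $c_1=\lfloor5n/4\rfloor$, and compare $c_2=\lfloor n/8\rfloor$ with $c_2=2n$. The vectors $(0,2)$ and $(2,0)$ are again optimal in (2). Leg 1 now evolves identically in the two cases during phase 1. Each request for itinerary 1 in this phase is thus handled wrongly in one of them, and every table has worst-case loss $\Omega(\tau)$.

## 3 STORING INFORMATION IN THE REMAINING CAPACITIES

We now fix a linked instance. Let $\varepsilon$ be its smallest positive request probability, and let $\Lambda=\lceil2\log\tau\rceil$. A request sequence is *regular* if, for every $n$, every interval of $n$ periods within a phase and every set of itineraries, the number of requests for that set is within $\sqrt{\Lambda n}$ of its mean. By Hoeffding's inequality and a union bound, the sequence is regular with probability $1-O(\tau^{-2})$.

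All statements in this section concern regular sequences. We define prices at all integer capacities and ignore the requirement that capacity be available. Section 4 verifies that the capacities stay positive.

A *program* is the part of a table that covers a block of consecutive periods within one phase. A leg is *open* if its price is zero and *closed* if its price exceeds all fares. We use two basic programs.

**Slide.** To slide leg $i$ to a set $Y$ of integers, we close all other legs and keep leg $i$ open exactly when $x_i\notin Y$. Only one-leg itineraries on leg $i$ are sold. The leg stops at the largest point of $Y$ that does not exceed its starting capacity. If this point is known to be within distance $d\ge\Lambda$, then $\lceil4d/\varepsilon^2\rceil$ periods suffice.

**Signal.** To signal from leg $k$ to an adjacent leg $i$, we use $h\ge16\Lambda/\varepsilon^2$ periods. All legs other than $k$ are open. Leg $k$ is open or closed according to a function of $x_k$ that stays constant during these periods. Closing leg $k$ lowers the expected sales on leg $i$ by at least $\varepsilon h$, whereas $\sqrt{\Lambda h}\le\varepsilon h/4$. There is thus a threshold $\theta$ such that leg $i$ sells at least $\theta+\varepsilon h/4$ seats if leg $k$ is open, and at most $\theta-\varepsilon h/4$ seats if it is closed. No leg sells more than $h$ seats.

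Fix a constant $K$, and let $\mathcal K=\{0,\dots,K-1\}$ be a set of *labels*. A *code* $\phi$ assigns a function $\phi_i:\mathbb Z\to\mathcal K$ to each leg. Leg $i$ *shows* the label $\ell_i$ if $\phi_i$ equals $\ell_i$ throughout $[x_i-\Gamma,x_i]$, where the margin $\Gamma$ is given by the next proposition. This proposition lets the legs compute any function of their labels and record the result in their capacities.

**Proposition 3** *There is a constant integer multiple $\Gamma$ of $\Lambda$ with the following property. Fix a phase, a code, a function $F:\mathcal K^{\mathcal L}\to\mathcal K$ and a number $d\ge\Gamma$. Fix also integer target sets $Y_{i\kappa}=o_{i\kappa}+W\mathbb Z$ with $W\ge\Gamma$, such that targets with different labels on the same leg are at least $\Gamma$ apart. Then there is a program of length $O(d)$ that does the following. If the legs show the labels $\ell$, $\kappa=F(\ell)$, and $Y_{i\kappa}$ meets $[x_i-d,\,x_i-\Gamma]$ for every $i$, then every leg $i$ ends in $Y_{i\kappa}$.*

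**Proof** Put $h=\lceil16/\varepsilon^2\rceil\Lambda$, $g=|\mathcal L|K^2h$ and $D=g+K^2h$. The program has two stages.

*Stage 1: Every leg learns $\kappa$.* Since the adjacency graph is connected, a fixed sequence of one-bit transmissions between adjacent legs delivers all labels to all legs. We can take the number $q$ of transmissions to be the same constant in all phases. Let $h_r=g\lceil32/\varepsilon\rceil^{q+1-r}$ for $r=1,\dots,q$, and set $\Gamma=4h_1+D+2$.

In transmission $r$, we slide the receiver $i$ to $2h_r\mathbb Z$ and then signal for $h_r$ periods. This lowers each capacity by at most $3h_r$. The receiver reads the bit by comparing $(-x_i\bmod2h_r)$ with the threshold of the signal. This reading survives a further decrease of $\varepsilon h_r/4$. By the choice of the lengths,
$$g+3\sum_{s>r}h_s\le\varepsilon h_r/4\qquad\text{and}\qquad g+3\sum_{s\ge1}h_s\le4h_1\le\Gamma.$$
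Therefore, the original labels and all received bits remain readable throughout this stage, and after a further decrease of $g$. In particular, each sender can read the bit that it has to send. At the end, each leg can read $\kappa$ from its own capacity.

*Stage 2: The legs move one at a time.* A leg forgets $\kappa$ when it moves far, so a neighbor has to guide it. For each target $z$, we call $[z,z+D]$ a *dock* and give it the label of $z$. Distinct docks are separated by at least one integer.

To move leg $i$, choose an adjacent leg $k$. In round $r=1,\dots,K^2$, the *checkpoint* of the dock at $z$ is $z+D-(r-1)h$, and we take three steps.

1. Slide leg $i$ to the set of checkpoints.
2. Signal from $k$ to $i$ for $h$ periods, with leg $k$ open exactly when $\kappa\not\equiv r\pmod K$.
3. Slide leg $i$ out of its dock if the dock has label $r\bmod K$ and the leg is more than $\theta$ below its checkpoint. That is, slide it to the complement of the set of all such positions.

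The signal leaves leg $i$ in its dock, at or above $z+D-rh$, which is the checkpoint for the next round. Thus the leg never leaves a dock with label $\kappa$, and it leaves any other dock within $K$ rounds. Successive docks cycle through all $K$ labels, so the leg reaches a dock with label $\kappa$ within $K^2$ rounds. It ends its turn at least $g$ above the bottom of this dock.

Outside its own turn, a leg sells at most $g$ seats in this stage. Before its turn, it can therefore read $\kappa$ as in Stage 1. After its turn, it stays in its dock and reads $\kappa$ from the label of the dock. Hence the sender always knows $\kappa$.

Finally, we slide each leg to its set of targets. Leg $i$ begins its turn at most $4h_1$ below its original capacity, and so above the dock of the target in the hypothesis. It never passes this target. Every slide thus covers a distance of at most $d$, and the program has a constant number of slides and signals. Its length is $O(d)$. $\square$

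We next associate a price vector $\mu^\kappa\ge0$ with each label $\kappa$. We let $v_{i\kappa}$ be the probability that a period in the current phase brings a request that uses leg $i$ and is accepted under $\mu^\kappa$. Our programs have prescribed *selling periods*, in which $\mu^\kappa$ should be posted. We call the other periods *service periods*.

Consider an interval with $\sigma$ periods in which $\mu^\kappa$ is posted and $P$ service periods. Applying regularity to the whole interval and correcting for the service periods gives
$$\big|\text{sales on leg }i-\sigma v_{i\kappa}\big|\le\sqrt{\Lambda(\sigma+P)}+2P.\tag{7}$$
The next proposition bounds the cost of remembering $\kappa$ while selling.

**Proposition 4** *For every phase, every code $\phi$ and every $n\ge\Lambda$, there are a code $\phi'$ and a program with $n$ selling periods and $O(\Lambda^{1-\gamma}n^\gamma)$ service periods that have the following property. If all legs initially show $\kappa$ under $\phi$, then $\mu^\kappa$ is posted in every selling period, and all legs finally show $\kappa$ under $\phi'$.*

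**Proof** Let $G(n)$ be the least number of service periods that suffices for all phases, all codes and all numbers of selling periods up to $n$. When we apply Proposition 3 below, $F$ returns the label of one fixed leg.

We first note that
$$G(n)=O(n+\Lambda).\tag{8}$$
Indeed, put $U=n+\Gamma+1$ and apply Proposition 3 with the targets $\kappa U+KU\mathbb Z$ and $d=KU+\Gamma$. During and after the $n$ selling periods, each leg shows $\kappa$ under the code $\lceil x_i/U\rceil\bmod K$, so it can post $\mu_i^\kappa$.

The main step is to show that there is a constant $C_2$ such that, for all integers $w\ge\Gamma$ and $U>20w$,
$$G(n)\le C_2\Big[U+\frac{\Lambda n}w+\Big(1+\frac nU\Big)G(w)\Big].\tag{9}$$

*Centers and blocks.* After $s$ selling periods, the *centers* with label $\kappa$ on leg $i$ are the points of
$$\kappa U-s\,v_{i\kappa}-\Delta+KU\mathbb Z.$$
The shift $\Delta$ is the same for all labels. It starts at zero and increases at prescribed times. We begin by using Proposition 3 to move every leg to a center with label $\kappa$. This first *centering* takes $O(U)$ periods, after which each leg shows $\kappa$ under the code that returns the label of the nearest center.

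Divide the selling periods into blocks of length $w$, where the last block may be shorter. A block is *good* if, on every leg, centers with different labels stay more than $20w$ apart throughout the block, including its endpoints. Otherwise, it is *bad*. This classification does not depend on $\Delta$.

Two labels with the same rate on a leg have centers at least $U$ apart at all times. If their rates differ by $\delta\ne0$, then their centers come within $20w$ during $O(1+n/U)$ intervals of $s$, each of length at most $40w/|\delta|$. There are finitely many values of $\delta$, so the number of bad blocks is $O(1+n/U)$.

*The program.* At any point, let $\sigma$ and $P$ be the numbers of selling and service periods since the end of the last centering. These numbers do not depend on the requests. As long as $\mu^\kappa$ has been posted in all selling periods, (7) places every leg within distance
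$$e=1+\sqrt{\Lambda(\sigma+P)}+2P$$
of a center with label $\kappa$. The first term allows for rounding the centers to integers. We process the blocks in order, maintaining a code under which all legs show $\kappa$.

For a bad block, we use a program from the definition of $G(w)$. It posts $\mu^\kappa$ in the selling periods, uses at most $G(w)$ service periods and returns a new code.

Before a good block, we center again if $P>w$ or $\sigma>w^2/\Lambda$. To do so, we increase $\Delta$ by $e+w$ and round the new centers down to obtain targets. Targets with different labels are at least $\Gamma$ apart because the block is good. Each leg has a target with label $\kappa$ below it, at a distance between $w$ and $2e+w+1$. Proposition 3 therefore applies. Since $w\ge\Lambda$, we have
$$e\le2w+\Lambda\sigma/w+3P,$$
and the condition for centering gives $w<P+\Lambda\sigma/w$. The centering thus takes $O(P+\Lambda\sigma/w)$ periods.

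Throughout the good block, we now have $P\le w$ and $\sigma\le w^2/\Lambda+w$, so that $e\le5w$. For every point of $[x_i-\Gamma,x_i]$, the nearest center has label $\kappa$. Each leg posts the price for the label of its nearest center, and the same rule supplies the code at the end of the block.

The bad blocks use $O((1+n/U)G(w))$ service periods. Each of these is counted in $P$ for at most one centering, and each selling period is counted in $\sigma$ for at most one centering. This proves (9).

*Solving the recursion.* Put $N=n/\Lambda$. We show by induction on $n\ge\Lambda$ that $G(n)\le A\Lambda N^\gamma$ for a constant $A$. Take
$$w=\lceil\Gamma N^{1-\gamma}\rceil,\qquad U=\lceil B\Lambda N^\gamma\rceil,\qquad\text{where }B=4C_2(2\Gamma/\Lambda)^\gamma.$$
There is a constant $N_0$, independent of $A$, such that $w<n$, $U>20w$ and $N^{1-\gamma}\ge B$ whenever $N>N_0$. For $N\le N_0$, the claim follows from (8) if $A$ is large. For $N>N_0$, the induction hypothesis bounds the last term on the right side of (9) by
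$$C_2\,\frac{2N^{1-\gamma}}B\,A\Lambda\Big(\frac{2\Gamma}\Lambda\Big)^\gamma N^{\gamma(1-\gamma)}=\frac A2\,\Lambda N^\gamma.$$
The other two terms are $O(\Lambda N^\gamma)$, with a constant that does not depend on $A$. A large $A$ completes the induction. $\square$

## 4 CONSTRUCTING THE BID PRICES

The table alternates between choosing a price vector and holding it. There are finitely many sets of the form $\{j:f_j\ge a_j\cdot\mu\}$ with $\mu\ge0$, and one of them is empty. We list them as $\mathcal J_0,\dots,\mathcal J_{K_0-1}$ and choose a corresponding price vector $\mu^\kappa$ for each. Any further labels receive arbitrary price vectors.

For the current phase, let $r_\kappa=\sum_{j\in\mathcal J_\kappa}p_{jt}f_j$ and $v_\kappa=(v_{i\kappa})_{i\in\mathcal L}$. The next proposition shows that one of these price vectors can be used for a constant fraction of the rest of the phase at no loss in (2).

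**Proposition 5** *For every $t$ and $y\ge0$, there is a probability vector $(\omega_\kappa)$ such that*
$$z_j=\Big(\sum_{s\ge t}p_{js}\Big)\sum_{\kappa:\,j\in\mathcal J_\kappa}\omega_\kappa\tag{10}$$
*is optimal in (2). If at least $K_0n$ periods remain in the current phase, then some $\kappa<K_0$ satisfies*
$$nv_\kappa\le y\qquad\text{and}\qquad Z_t(y)\le nr_\kappa+Z_{t+n}(y-nv_\kappa).$$

**Proof** Restrict the primal problem in (2) to solutions of the form (10). The restricted problem is feasible because the empty set is on the list. Its dual is
$$\min_{\mu\ge0}\Big\{\mu\cdot y+\max_\kappa\sum_{s\ge t}\sum_{j\in\mathcal J_\kappa}p_{js}(f_j-a_j\cdot\mu)\Big\}.$$
The set $\{j:f_j\ge a_j\cdot\mu\}$ attains the inner maximum. The two duals therefore coincide, which proves the first statement.

Choose $\kappa$ with $\omega_\kappa\ge1/K_0$, so that $np_{jt}\le\omega_\kappa\sum_{s\ge t}p_{js}$. For $j\in\mathcal J_\kappa$, we get $z_j\ge np_{jt}$. For $j\notin\mathcal J_\kappa$, we get $z_j\le\sum_{s\ge t+n}p_{js}$. Subtracting $np_{jt}$ from $z_j$ for each $j\in\mathcal J_\kappa$ thus gives a nonnegative solution that is feasible from period $t+n$ with capacities $y-nv_\kappa$. Both inequalities follow. $\square$

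**Proof of Proposition 1(a)** We keep a reserve of $\rho$ seats on each leg, where $\rho$ is chosen below, and plan with the capacities
$$y_i(x)=\min\{\tau,[x_i-\rho]^+\}.$$
Each phase is divided into *epochs*. Suppose that $s$ periods remain in the phase at period $t$. If $s<\tau^\gamma$, then we close all legs until the phase ends. Otherwise, we put $n=\lfloor s/(2K_0)\rfloor$, choose $\kappa$ as described next, and use Proposition 4 to hold $\mu^\kappa$ for $n$ selling periods.

*Choosing $\kappa$.* Slide every leg to $H\mathbb Z$, where $H=O(\Lambda^2)$ is specified shortly. Call the resulting state $\bar x$, and put $y=y(\bar x)$. For $\kappa<K_0$ and $\mu\in\mathcal M$, define the *score*
$$nr_\kappa+\mu\cdot(y-nv_\kappa)+\sum_{t'\ge t+n}\sum_jp_{jt'}[f_j-a_j\cdot\mu]^+-C_3\tau\sum_i\mathbf 1(nv_{i\kappa}>y_i).$$
Each score is a sum of one term per leg, where the term of leg $i$ depends only on $\bar x_i$ and has size $O(\tau)$. We round these terms to integers and choose the $\kappa$ whose smallest rounded score is largest. For a large constant $C_3$, (2) and Proposition 5 imply that this choice satisfies
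$$nv_\kappa\le y,\qquad Z_t(y)\le nr_\kappa+Z_{t+n}(y-nv_\kappa)+O(1).\tag{11}$$

The legs can make this choice with a constant number of labels. After adding a common offset, all terms are nonnegative integers with $O(\Lambda)$ binary digits. We add the terms and compare all pairs of scores one digit at a time, starting from the least significant digit. The only memory needed consists of the carries and the outcomes of the comparisons so far. This memory takes a constant number of values, and its final value determines $\kappa$.

At each digit, the label of a leg consists of the current memory and the current digits of its own terms. We fix $K\ge K_0$ large enough to index these labels. Proposition 3 computes the next memory value $m$ and records it with the targets $mU+KU\mathbb Z$, where $U=\Gamma+1$ and $d=KU+\Gamma$. All digits together take $O(\Lambda^2)$ periods, a number that does not depend on $H$ or $\rho$. We let $H$ exceed this number by $\Gamma+1$. Each leg then shows the required label, because it reads the memory as $\lceil x_i/U\rceil\bmod K$ and recovers $\bar x_i$ as $H\lceil x_i/H\rceil$. At the end, all legs show $\kappa$ under a suitable code, as Proposition 4 requires.

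*Errors in an epoch.* The epoch has $P=O(\Lambda^2+\Lambda^{1-\gamma}n^\gamma)$ service periods, so it fits in the phase. Put
$$e=P+\sqrt{\Lambda(n+P)}=O(\Lambda^{1-\gamma}n^\gamma).$$
The remaining length of the phase decreases geometrically from one epoch to the next. Hence the sum of $e$ over all epochs is $O(\Lambda^{1-\gamma}\tau^\gamma)$, with a constant that does not depend on $\rho$.

Suppose that the epoch starts in state $x$ at period $t$ and leads to state $x'$ at period $t'$. On a regular sequence, its revenue is at least $nr_\kappa-O(e)$. Moreover, $\bar x_i\ge x_i-e$, and (7) gives
$$x'_i\ge\bar x_i-nv_{i\kappa}-O(e).\tag{12}$$

*The capacities stay positive.* By (11), we have $nv_{i\kappa}\le[\bar x_i-\rho]^+$. Thus (12) implies that $x'_i\ge\min\{x_i,\rho\}-O(e)$. We choose $\rho=O(\Lambda^{1-\gamma}\tau^\gamma)$ larger than the sum of these error terms over all epochs. Since $\gamma<2/3$, every $c\in\mathcal C_\tau$ satisfies $c_i\ge\rho$. All capacities therefore stay positive on regular sequences, which justifies ignoring capacity availability in Section 3.

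*The revenue.* Each $y_i(\cdot)$ is nondecreasing and 1-Lipschitz, so (12) gives $y_i(x')\ge y_i(\bar x)-nv_{i\kappa}-O(e)$. Combining (11) with the monotonicity and Lipschitz continuity of $Z$, we get
$$Z_t(y(x))\le\text{revenue in the epoch}+Z_{t'}(y(x'))+O(e).$$
We add these inequalities over the epochs. The closed periods at the ends of the phases lower $Z$ by $O(\tau^\gamma)$ in total. Capacity above $\tau$ has no value, so $Z_1(c)\le Z_1(y(c))+O(\rho)$. The revenue on every regular sequence is therefore at least $Z_1(c)-O(\Lambda^{1-\gamma}\tau^\gamma)$. Irregular sequences add $O(1/\tau)$ to the expected loss. No part of the table depends on $c$, and the result follows. $\square$

## 5 KNOWN INITIAL CAPACITIES

A table that serves all capacities is useful even when the initial capacities are known, since the capacities near departure are random. We follow the idea of Reiman and Wang (2008), who use a static plan for most of the horizon and correct it near the end. Our table takes the place of their re-solve. The next proposition shows that the resulting loss is well below $\sqrt\tau$, whether or not the linear program is degenerate.

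**Proposition 6** *Consider a linked instance with one phase, and let $c_i=\lfloor\tau\nu_i\rfloor$ for fixed numbers $\nu_i>0$. There is a table $b$ such that $V_1(c)-\Pi^b(c)=O(\tau^{\gamma/2}\log\tau)$, where the table and the constant may depend on $\nu$.*

**Proof** Write $p_j=p_{jt}$. By Proposition 5 and scaling, there are weights $\omega_\kappa$, independent of $\tau$, such that $z^*_j=\tau p_ju_j$ is optimal for $Z_1(\tau\nu)$, where $u_j=\sum_{\kappa:j\in\mathcal J_\kappa}\omega_\kappa$.

Let $m=\lceil C_4\sqrt{\Lambda\tau}\rceil$ for a large constant $C_4$. Divide the first $\tau-m$ periods into one block for each $\kappa$ with $\omega_\kappa>0$. This block has length $\omega_\kappa(\tau-m)+O(1)$ and posts $\mu^\kappa$. In the last $m$ periods, use the table of Proposition 1(a) for horizon $m$.

Consider a regular sequence. The constants in the terms $O(\sqrt{\Lambda\tau})$ below do not depend on $C_4$. The capacities $x$ after the first part satisfy
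$$x_i\ge m\nu_i-O(\sqrt{\Lambda\tau})\ge m\nu_i/2.$$
Thus no leg sells out in the first part, and $x\in\mathcal C_m$.

Let $D_j$ be the total number of requests for itinerary $j$. The *hindsight problem* is (2) with capacities $c$ and with $D_j$ in place of the expected demand. Its expected optimal value is at least $V_1(c)$. We use the following result of Mangasarian and Shiau (1987). For a fixed constraint matrix and objective, if a linear program is solvable for two right sides, then each optimal solution for one is within a constant times their distance of an optimal solution for the other. The hindsight problem therefore has an optimal solution $z$ with $|z_j-z_j^*|=O(\sqrt{\Lambda\tau})$.

Let $N_j^+$ and $N_j^-$ be the numbers of requests for $j$ that are accepted and rejected in the first part. If $p_ju_j=0$, then $N_j^+=0$ almost surely. Otherwise,
$$z_j-N_j^+\ge mp_ju_j-O(\sqrt{\Lambda\tau})\ge0$$
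for large $C_4$. The same argument with $1-u_j$ in place of $u_j$ gives $N_j^-\le D_j-z_j$. Hence $z-N^+$ is feasible for the hindsight problem of the last $m$ periods with capacities $x$.

On regular sequences, the hindsight value of the whole horizon is thus at most the revenue of the first part plus the hindsight value of the second part. Conditional on the first part, the latter has expectation at most $Z_{\tau-m+1}(x)$ by concavity. By Proposition 1(a), the table earns at least $Z_{\tau-m+1}(x)-O(m^\gamma\log^{1-\gamma}m)$ in the second part whenever $x\in\mathcal C_m$. The exceptional events have probability $O(\tau^{-2})$, and $m^\gamma\log^{1-\gamma}m=O(\tau^{\gamma/2}\log\tau)$. $\square$

## 6 CONCLUSIONS

We studied whether capacity-dependent bid prices can do without recomputation. For linked instances with piecewise stationary demand and capacities of at least $\tau^{2/3}$, the best worst-case loss that a single table can guarantee has exponent $(\sqrt5-1)/2$. Requiring the prices to rise with scarcity raises this exponent to one. This is consistent with the experiments of Kunnumkal and Topaloglu (2010), in which each table is tuned to the current capacities, but it shows that the robustness of monotone tables has limits.

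Our construction has large constants and is meant to establish what tables can achieve. The upper and lower bounds differ by a factor of $\log^{1-\gamma}\tau$. The lower bound uses two phases, so stationary demand may allow a smaller exponent. We also do not know whether the exponent $\gamma/2$ for known initial capacities is the best possible.
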